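\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Direct Solution to a Constrained Tropical Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the minimization of $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r$ subject to $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$ over a linearly ordered radicable idempotent semifield. Krivulin found the minimum and all regular solutions in explicit form. We give a short self-contained proof of his theorem under the original hypotheses. After one coordinate is added to the unknown vector, all terms in the formula for the minimum, and both feasibility conditions, come from a single family of closed walks in a graph with $n+1$ nodes. Multiplying inequalities along a closed walk then gives the lower bound, and removing a closed part from a walk gives the solutions. As a consequence, the minimum is the spectral radius of one matrix. An example from project scheduling illustrates the argument.
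\end{abstract}

\section{Introduction}

Tropical optimization deals with extremal problems over semirings in which addition is idempotent. One of its oldest problems, which goes back to work on scheduling \cite{CG1962,CG1979}, is to minimize $\bm{x}^{-}\bm{A}\bm{x}$, where $\bm{A}$ is a square matrix and $\bm{x}^{-}$ is the row of inverses of the entries of $\bm{x}$. Versions with further terms in the objective function, or with inequality constraints, were solved in \cite{K2014,K2015a,K2015b}.

Krivulin \cite{K2017} combined an extended objective function with linear and box constraints, and obtained the complete solution restated below as Theorem~\ref{T-main}. His proof turns the problem into a system of inequalities with a parameter. It relies on earlier solutions of the inequality $\bm{A}\bm{x}\leq\bm{d}$, of the inequality $\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}$ with and without an upper bound, and of the unconstrained problem. The solvability condition of the system is expanded by two matrix binomial identities, and four families of inequalities are then solved for the parameter.

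We know of no other proof of the full statement. Krivulin and Gubanov \cite{KG2024} start from a special case of it and simplify the formulas when $\bm{A}$ has rank one. Over the max-plus semifield, Parsons, Sergeev and Wang \cite{PSW2020} use mean-payoff games to reprove the case without the term $\bm{x}^{-}\bm{A}\bm{x}$, and give algorithms for more general constraints.

In this paper, we place all seven items of data in two bordered matrices. The point of the proof is that the long formula for the minimum, together with both feasibility conditions, is then just a list of the short closed walks in the graph of these matrices. One inequality for closed walks thus covers all the terms at once. The only other tools are two lemmas of a few lines each. No solvability criterion, binomial identity, or previously solved optimization problem is invoked.

The techniques themselves are known. An added coordinate is used to make tropical problems homogeneous in \cite{GKS2011,PSW2020}, and corresponds to the time origin in temporal networks \cite{DMP1991}. The two lemmas are classical arguments of path algebra \cite{Carre1971,B2010}, as is the description of solutions by a Kleene star, which also underlies \cite{K2017}. Graphs with a parameter on some of their arcs were studied by Karp and Orlin \cite{KO1981}. The graph we use is, up to orientation, a multi-precedence graph of Zorzenon, Komenda and Raisch \cite{ZKR2021}. Our contribution is the identification of Krivulin's formula with one family of walks, and the resulting proof.

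Section~\ref{S-def} fixes the notation, and Section~\ref{S-prel} contains the two lemmas. The theorem is proved in Section~\ref{S-sol}, where we also comment on complexity and special cases. Section~\ref{S-app} treats the scheduling example.

\section{Basic definitions and notation}
\label{S-def}

The setting and the notation are those of \cite{K2017}.

\subsection{Idempotent semifield}

Let $(\mathbb{X},\oplus,\otimes,\mathbb{0},\mathbb{1})$ be a commutative semiring with $\mathbb{0}\ne\mathbb{1}$, in which $x\oplus x=x$ and every nonzero element is invertible. We omit the sign $\otimes$, and write $x\leq y$ for $x\oplus y=y$. This order is assumed to be linear, and every element is assumed to have an $m$th root for each integer $m\geq1$. The standard example is $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},\max,+,-\infty,0)$.

Both operations are monotone, and a sum is at most $t$ exactly when each summand is. If $s>t$, then $s^{m}>s^{m-1}t\geq t^{m}$. Hence roots are unique, and $a^{1/m}\leq t$ is equivalent to $a\leq t^{m}$. We put $t^{0}=\mathbb{1}$ for all $t$.

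\subsection{Matrices and vectors}

Matrix operations are defined by the usual formulas, inequalities are read entrywise, and $\bm{I}$ is the identity matrix. For $\bm{A}=(a_{ij})\in\mathbb{X}^{n\times n}$, we write
$$
\tr\bm{A}=\bigoplus_{i=1}^{n}a_{ii},
\qquad
\Tr(\bm{A})=\bigoplus_{m=1}^{n}\tr(\bm{A}^{m}),
\qquad
\bm{A}^{\ast}=\bigoplus_{m=0}^{n-1}\bm{A}^{m}.
$$
The spectral radius of $\bm{A}$ is $\lambda=\bigoplus_{m=1}^{n}\tr^{1/m}(\bm{A}^{m})$.\footnote{As recalled in \cite{K2017}, this is the greatest eigenvalue of $\bm{A}$. A reader who takes that as the definition needs only the following for Theorem~\ref{T-main}. If $\bm{A}$ has a nonzero eigenvalue, then $\bm{A}^{n}\ne\bm{0}$, so some product $a_{i_{0}i_{1}}\cdots a_{i_{n-1}i_{n}}$ is nonzero. Two of its indices coincide, and hence $\tr(\bm{A}^{m})\ne\mathbb{0}$ for some $1\leq m\leq n$.}

A vector is regular if none of its entries is $\mathbb{0}$. For a regular column (row) vector $\bm{x}$, the row (column) of the inverses of its entries is denoted by $\bm{x}^{-}$. For a regular vector $\bm{d}$ and any vector $\bm{x}$, comparison of entries gives
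\begin{equation}
\bm{d}^{-}\bm{x}\leq\mathbb{1}
\quad\Longleftrightarrow\quad
\bm{x}\leq\bm{d}.
\label{E-conj}
\end{equation}

\section{Preliminary results}
\label{S-prel}

\subsection{The graph of a pair of matrices}

Let $\bm{A}=(a_{ij})$ and $\bm{B}=(b_{ij})$ be square matrices of order $n$. The graph of the pair $(\bm{A},\bm{B})$ has the row indices as its nodes. For all $i$ and $j$, including $i=j$, it has two arcs from $i$ to $j$: one of \emph{weight} $a_{ij}$ and \emph{degree} $1$, and one of weight $b_{ij}$ and degree $0$.

A walk $\gamma$ is a sequence of consecutive arcs, with repetitions allowed. Its length is the number of arcs, its weight $w(\gamma)$ is the product of their weights, and its degree $\deg\gamma$ is the ordinary sum of their degrees. A walk of length $0$ has weight $\mathbb{1}$. A walk of positive length is closed if it ends where it starts. Moving the starting point of a closed walk changes neither its weight nor its degree.

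Consider a matrix product in which every factor is $\bm{A}$ or $\bm{B}$. By the definition of matrix multiplication, its $(i,j)$ entry is the sum of the weights of the walks from $i$ to $j$ whose successive arcs come from the successive factors.

\subsection{An inequality for closed walks}

Given $t\in\mathbb{X}$, we are interested in the inequality
\begin{equation}
w(\gamma)\leq t^{\deg\gamma}.
\label{I-walk}
\end{equation}

\begin{lemma}
\label{L-multiply}
If $\bm{z}^{-}\bm{A}\bm{z}\leq t$ and $\bm{B}\bm{z}\leq\bm{z}$ for a regular vector $\bm{z}$, then \eqref{I-walk} holds for all closed walks.
\end{lemma}
\begin{proof}
The hypotheses say that $z_{i}^{-1}w(e)z_{j}\leq t^{\deg e}$ for each arc $e$ from $i$ to $j$. When these inequalities are multiplied along a closed walk, the entries of $\bm{z}$ cancel.
\end{proof}

\begin{lemma}
\label{L-remove}
If $t\ne\mathbb{0}$ and \eqref{I-walk} holds for all closed walks of length at most $n$, then the matrix $\bm{C}=t^{-1}\bm{A}\oplus\bm{B}$ satisfies $\bm{C}\bm{C}^{\ast}\leq\bm{C}^{\ast}$.
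\end{lemma}
\begin{proof}
It suffices to show that $\bm{C}^{n}\leq\bm{C}^{\ast}$. The $(i,j)$ entry of $\bm{C}^{m}$ is the sum of the terms $t^{-\deg\gamma}w(\gamma)$ over the walks of length $m$ from $i$ to $j$. A walk of length $n$ repeats a node, so it has a closed part, which contributes a factor at most $\mathbb{1}$. Removing this part leaves a walk from $i$ to $j$ of length less than $n$, whose term is at least as large.
\end{proof}

\section{Solution to the optimization problem}
\label{S-sol}

\subsection{The constrained problem}

Let $\bm{A},\bm{B}\in\mathbb{X}^{n\times n}$, $\bm{p},\bm{q},\bm{g},\bm{h}\in\mathbb{X}^{n}$ and $r\in\mathbb{X}$. We look for the regular vectors $\bm{x}\in\mathbb{X}^{n}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}
&&f(\bm{x})=\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r,
\\
&\text{subject to}
&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x},
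\qquad
\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-main}
\end{equation}
A regular vector that meets the constraints is called feasible.

The solution is expressed through the matrices $\bm{T}_{0}=\bm{B}^{\ast}$ and
\begin{align*}
\bm{S}_{k}
&=\bigoplus_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\bm{A}\bm{B}^{i_{1}}\cdots\bm{A}\bm{B}^{i_{k}},
&&k=1,\ldots,n;
\\
\bm{T}_{k}
&=\bigoplus_{0\leq i_{0}+\cdots+i_{k}\leq n-k-1}\bm{B}^{i_{0}}\bm{A}\bm{B}^{i_{1}}\cdots\bm{A}\bm{B}^{i_{k}},
&&k=1,\ldots,n-1;
\end{align*}
where all exponents are nonnegative integers. In the graph of $(\bm{A},\bm{B})$, the entries of both $\bm{S}_{k}$ and $\bm{T}_{k}$ sum the weights of walks of degree $k$. For $\bm{S}_{k}$, these are the walks of length at most $n$ whose first arc has degree $1$. For $\bm{T}_{k}$, they are the walks of length at most $n-1$.

\begin{theorem}[Krivulin \cite{K2017}]
\label{T-main}
Denote the spectral radius of $\bm{A}$ by $\lambda$. Suppose that $\bm{q}$ and $\bm{h}$ are regular, and that
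$$
\Tr(\bm{B})\leq\mathbb{1},
\qquad
\bm{h}^{-}\bm{B}^{\ast}\bm{g}\leq\mathbb{1},
\qquad
\lambda\oplus(\bm{q}^{-}\bm{p})^{1/2}\oplus r>\mathbb{0}.
$$
Then problem \eqref{P-main} has the minimum
\begin{multline}
\theta
=
\bigoplus_{k=1}^{n}\tr^{1/k}(\bm{S}_{k})
\oplus
\bigoplus_{k=1}^{n-1}(\bm{h}^{-}\bm{T}_{k}\bm{g})^{1/k}
\\
\oplus
\bigoplus_{k=0}^{n-1}(\bm{q}^{-}\bm{T}_{k}\bm{g}\oplus\bm{h}^{-}\bm{T}_{k}\bm{p})^{1/(k+1)}
\oplus
\bigoplus_{k=0}^{n-1}(\bm{q}^{-}\bm{T}_{k}\bm{p})^{1/(k+2)}
\oplus r.
\label{E-theta}
\end{multline}
Its regular solutions are exactly the vectors $\bm{x}=(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}\bm{u}$ with $\bm{u}$ regular and
\begin{equation}
\theta^{-1}\bm{p}\oplus\bm{g}
\leq\bm{u}\leq
((\theta^{-1}\bm{q}^{-}\oplus\bm{h}^{-})(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast})^{-}.
\label{I-u}
\end{equation}
\end{theorem}

\begin{proof}
We add a coordinate with index $0$, and put
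$$
\bm{z}=\begin{pmatrix}\mathbb{1}\\ \bm{x}\end{pmatrix},
\qquad
\widehat{\bm{A}}=\begin{pmatrix}r&\bm{q}^{-}\\ \bm{p}&\bm{A}\end{pmatrix},
\qquad
\widehat{\bm{B}}=\begin{pmatrix}\mathbb{0}&\bm{h}^{-}\\ \bm{g}&\bm{B}\end{pmatrix}.
$$
Then $f(\bm{x})=\bm{z}^{-}\widehat{\bm{A}}\bm{z}$, and by \eqref{E-conj} the constraints read $\widehat{\bm{B}}\bm{z}\leq\bm{z}$.

\emph{The meaning of $\theta$.}
Call a closed walk in the graph of $(\widehat{\bm{A}},\widehat{\bm{B}})$ \emph{short} if at most one of its arcs ends at node $0$, and at most $n$ end elsewhere. If such a walk avoids $0$, we start it with an arc of degree $1$ whenever it has one. Otherwise, we start it at $0$. It is then either a loop, or an arc out of $0$ followed by a walk of length at most $n-1$ in the graph of $(\bm{A},\bm{B})$ and by an arc back to $0$. Apart from the loop of weight $\mathbb{0}$ at node $0$, the short closed walks therefore fall into the following classes, where $k$ is the degree of the part that avoids $0$.
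\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llll}
\hline
walks & sum of weights & degree & range\\
\hline
avoiding $0$ & $\Tr(\bm{B})$ & $0$ & \\
avoiding $0$ & $\tr\bm{S}_{k}$ & $k$ & $1\leq k\leq n$\\
out by $\bm{h}^{-}$, back by $\bm{g}$ & $\bm{h}^{-}\bm{T}_{k}\bm{g}$ & $k$ & $0\leq k<n$\\
out by $\bm{q}^{-}$, back by $\bm{g}$ & $\bm{q}^{-}\bm{T}_{k}\bm{g}$ & $k+1$ & $0\leq k<n$\\
out by $\bm{h}^{-}$, back by $\bm{p}$ & $\bm{h}^{-}\bm{T}_{k}\bm{p}$ & $k+1$ & $0\leq k<n$\\
out by $\bm{q}^{-}$, back by $\bm{p}$ & $\bm{q}^{-}\bm{T}_{k}\bm{p}$ & $k+2$ & $0\leq k<n$\\
loop at $0$ & $r$ & $1$ & \\
\hline
\end{tabular}
\end{center}
The sums of degree $0$ are $\Tr(\bm{B})$ and $\bm{h}^{-}\bm{B}^{\ast}\bm{g}$, which are at most $\mathbb{1}$ by hypothesis. Formula \eqref{E-theta} adds up the $m$th roots of the sums of degree $m$, for all $m\geq1$. Hence, for every $t\in\mathbb{X}$,
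\begin{equation}
\theta\leq t
\quad\Longleftrightarrow\quad
w(\gamma)\leq t^{\deg\gamma}
\ \text{ for all short closed walks $\gamma$}.
\label{E-key}
\end{equation}

\emph{The lower bound.}
Let $\bm{x}$ be feasible. By Lemma~\ref{L-multiply} for the pair $(\widehat{\bm{A}},\widehat{\bm{B}})$, the right side of \eqref{E-key} holds with $t=f(\bm{x})$. Thus $\theta\leq f(\bm{x})$.

\emph{The solutions.}
Since $\bm{S}_{k}\geq\bm{A}^{k}$ and $\bm{T}_{0}\geq\bm{I}$, we have $\theta\geq\lambda\oplus(\bm{q}^{-}\bm{p})^{1/2}\oplus r>\mathbb{0}$. We can therefore define the following blocks of the matrix $\theta^{-1}\widehat{\bm{A}}\oplus\widehat{\bm{B}}$:
$$
\bm{C}=\theta^{-1}\bm{A}\oplus\bm{B},
\qquad
\bm{v}=\theta^{-1}\bm{p}\oplus\bm{g},
\qquad
\bm{d}^{-}=\theta^{-1}\bm{q}^{-}\oplus\bm{h}^{-}.
$$
Taking $t=\theta$ in \eqref{E-key} gives
\begin{equation}
\bm{C}\bm{C}^{\ast}\leq\bm{C}^{\ast},
\qquad
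\bm{d}^{-}\bm{C}^{\ast}\bm{v}\leq\mathbb{1}.
\label{I-two}
\end{equation}
The first inequality comes from the walks that avoid $0$, by Lemma~\ref{L-remove}. The second holds because $\bm{d}^{-}\bm{C}^{\ast}\bm{v}$ is a sum of terms $\theta^{-\deg\gamma}w(\gamma)$ over short closed walks through $0$.

A regular vector $\bm{x}$ is feasible with $f(\bm{x})\leq\theta$ exactly when $(\theta^{-1}\widehat{\bm{A}}\oplus\widehat{\bm{B}})\bm{z}\leq\bm{z}$. As $r\leq\theta$, this means that
\begin{equation}
\bm{C}\bm{x}\leq\bm{x},
\qquad
\bm{v}\leq\bm{x},
\qquad
\bm{d}^{-}\bm{x}\leq\mathbb{1}.
\label{I-x}
\end{equation}
The row $\bm{d}^{-}\bm{C}^{\ast}\geq\bm{d}^{-}$ is regular, so by \eqref{E-conj} condition \eqref{I-u} says that $\bm{v}\leq\bm{u}$ and $\bm{d}^{-}\bm{C}^{\ast}\bm{u}\leq\mathbb{1}$.

If a regular $\bm{x}$ satisfies \eqref{I-x}, then $\bm{C}^{m}\bm{x}\leq\bm{x}$ for all $m$. Hence $\bm{x}=\bm{C}^{\ast}\bm{x}$, and $\bm{u}=\bm{x}$ satisfies \eqref{I-u}. Conversely, if a regular $\bm{u}$ satisfies \eqref{I-u}, then $\bm{x}=\bm{C}^{\ast}\bm{u}\geq\bm{u}\geq\bm{v}$ is regular, $\bm{d}^{-}\bm{x}\leq\mathbb{1}$, and $\bm{C}\bm{x}\leq\bm{x}$ by the first inequality in \eqref{I-two}. By the second, the regular vector $\bm{u}=(\bm{d}^{-}\bm{C}^{\ast})^{-}$ satisfies \eqref{I-u}. The lower bound $\theta$ is thus attained, and exactly at the vectors stated.
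\end{proof}

\subsection{Computational complexity and special cases}

Equivalence \eqref{E-key} also yields a compact expression for the minimum.

\begin{corollary}
\label{C-radius}
Under the hypotheses of Theorem~\ref{T-main}, the minimum $\theta$ is the spectral radius of the matrix $\widehat{\bm{A}}\widehat{\bm{B}}^{\ast}$ of order $n+1$.
\end{corollary}
\begin{proof}
Denote this radius by $\rho$. The trace of $(\widehat{\bm{A}}\widehat{\bm{B}}^{\ast})^{k}$ is a sum of weights of closed walks of degree $k$. By Lemma~\ref{L-multiply}, applied at a solution of the problem, it is at most $\theta^{k}$. Hence $\rho\leq\theta$.

A short closed walk of degree $k\geq1$ has at most $n+1$ arcs, so $k\leq n+1$ and at most $n$ of its arcs have degree $0$. Its weight thus occurs in that trace, and is at most $\rho^{k}$. Short closed walks of degree $0$ have weight at most $\mathbb{1}$, and \eqref{E-key} gives $\theta\leq\rho$.
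\end{proof}

The scheme in \cite{K2017} evaluates \eqref{E-theta} with $O(n^{2})$ matrix products, that is, in $O(n^{5})$ operations. Over $\mathbb{R}_{\max,+}$, the corollary gives the whole solution in $O(n^{3})$ operations: the two Kleene stars are found by the Floyd--Warshall algorithm, and the spectral radius by Karp's algorithm \cite{Karp1978}. We do not claim this as a new algorithm. For parametric graphs, the cubic bound is due to Karp and Orlin \cite{KO1981}, and a formula of the same kind is contained in \cite[Algorithm~1]{ZKR2021}.

The special cases treated in \cite{K2017} need no further argument. For box constraints alone, we take $\bm{B}=\bm{0}$, so that $\bm{S}_{k}$ and $\bm{T}_{k}$ become $\bm{A}^{k}$. For the constraint $\bm{B}\bm{x}\leq\bm{x}$ alone, we replace $\bm{g}$ and $\bm{h}^{-}$ by zero vectors. The proof is unchanged, because $\bm{d}^{-}=\theta^{-1}\bm{q}^{-}$ is still regular, and the terms containing $\bm{g}$ or $\bm{h}^{-}$ disappear from \eqref{E-theta} and \eqref{I-u}.

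\section{Application to project scheduling}
\label{S-app}

\subsection{The scheduling problem}

In the model of \cite{K2017}, which is set in $\mathbb{R}_{\max,+}$, the activities of a project start at times $\bm{x}$ and finish at times $\bm{A}\bm{x}$, subject to $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$. The time interval of activity $i$ is extended, if necessary, to cover a window $[q_{i},p_{i}]$. The aim is to minimize the greatest length of the extended intervals, which is
$$
(\bm{x}^{-}\oplus\bm{q}^{-})(\bm{A}\bm{x}\oplus\bm{p})
=
\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{A}\bm{x}\oplus\bm{q}^{-}\bm{p}.
$$
Assume that $\bm{A}$ has no zero column, that $\bm{p}$, $\bm{q}$ and $\bm{h}$ are regular, and that $\Tr(\bm{B})\oplus\bm{h}^{-}\bm{B}^{\ast}\bm{g}\leq\mathbb{1}$. Then Theorem~\ref{T-main} applies with the regular row $\bm{q}^{-}\bm{A}$ in place of $\bm{q}^{-}$, and with $r=\bm{q}^{-}\bm{p}>\mathbb{0}$. Node $0$ represents the origin of time.

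\subsection{Numerical example}

For the project with three activities solved in \cite{K2017}, the bordered matrices are
$$
\widehat{\bm{A}}
=
\left(
\begin{array}{r|rrr}
4&1&1&2\\
\hline
4&4&0&-\infty\\
4&2&3&1\\
5&1&1&3
\end{array}
\right),
\qquad
\widehat{\bm{B}}
=
\left(
\begin{array}{r|rrr}
-\infty&-2&-3&-3\\
\hline
0&-\infty&-1&1\\
0&0&-\infty&2\\
1&-1&-\infty&-\infty
\end{array}
\right).
$$
The loop of degree $1$ at node $0$ has weight $4$, so $\theta\geq4$. The vector $\bm{z}=(0,2,3,1)^{T}$ gives $\widehat{\bm{B}}\bm{z}=\bm{z}$ and $\widehat{\bm{A}}\bm{z}=(4,6,6,5)^{T}$, and hence $\bm{z}^{-}\widehat{\bm{A}}\bm{z}=4$. Therefore $\theta=4$, and the start times $\bm{x}=(2,3,1)^{T}$ are optimal, in agreement with \cite{K2017}.

\end{document}
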